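# BLOCK VERSUS SINGLE-SITE MIXING FOR ISING FERROMAGNETS WITHOUT A DEGREE BOUND

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Levin, Peres and Wilmer asked whether heat-bath dynamics with blocks of bounded size always has a mixing time comparable to that of single-site dynamics. We show that the answer is no for the ferromagnetic Ising model in a field. For every fixed coupling $\beta>0$ and uniform field $h\ne0$, there are arbitrarily large $n$-vertex graphs on which updates of at most two sites mix in continuous time $O(\log n)$, while single-site updates need time $n^{1/11}$. We also show that the answer is yes for ferromagnets on arbitrary graphs when the field and the total coupling at each vertex are bounded, however large the bound. This comparison holds at every accuracy $\varepsilon\le1/2$ between the two extremal initial states, and at accuracy $\varepsilon\le1/(4n)$ from the worst initial state. It covers mean-field and summable long-range models, where no two single-site updates commute. The proof removes the block updates continuously and controls the cost by the entropy of a discrete gradient.

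Notes. This paper was written by an AI system, starting from the manuscript [11].

## 1. STATEMENT AND THE RESPONSE-TIME PRINCIPLE

Let $V$ have $n$ elements. An Ising ferromagnet is a measure

$$\mu(\sigma)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big),\qquad \sigma\in\{-1,1\}^V,$$

with all $J_{uv}\ge0$. For $S\subseteq V$ put $P_Sf=\mathbb E_\mu[f\mid\sigma_{V\setminus S}]$. Given a family $\mathcal B$ of blocks covering $V$, the single-site and block dynamics have generators

$$L=\sum_{v\in V}(P_{\{v\}}-I),\qquad \mathcal L=\sum_{B\in\mathcal B}(P_B-I).$$

For either chain, with transition function $p_t$, define

$$d(t)=\max_\sigma\|p_t(\sigma,\cdot)-\mu\|_{\rm TV},\qquad d_\pm(t)=\|p_t(+,\cdot)-p_t(-,\cdot)\|_{\rm TV},$$

where $+$ and $-$ are the constant configurations. Let $t_{\rm mix}(\varepsilon)$ and $t_\pm(\varepsilon)$ be the first times at which these distances are at most $\varepsilon$.

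**Theorem 1.1.** *Fix $\beta>0$ and $h\neq0$. There is a constant $C=C(\beta,h)$ with the following property. For arbitrarily large $n$, there are an $n$-vertex graph and a partition of its vertices into blocks of size at most two such that, with coupling $\beta$ on every edge and field $h$ at every vertex,*

$$t^{\rm block}_{\rm mix}(\varepsilon)\le C\log(n/\varepsilon)\quad(0<\varepsilon\le1/2),\qquad t^{\rm site}_{\rm mix}(1/4)\ge t^{\rm site}_\pm(1/2)\ge n^{1/11}.$$

*The same holds for $h=0$ if some vertices may be fixed to plus as a boundary condition.*

**Theorem 1.2.** *Suppose that an Ising ferromagnet satisfies*

$$|h_v|+\sum_uJ_{uv}\le K\qquad\text{for every }v.\tag{1.1}$$

*Suppose that every block has at most $b$ sites and that every site lies in between one and $b$ blocks. Then there is $C=C(K,b)$ such that*

$$b^{-1}\,t_\pm^{\rm block}(\varepsilon)\le t_\pm^{\rm site}(\varepsilon)\le C\,t_\pm^{\rm block}(\varepsilon),\qquad0<\varepsilon\le1/2,$$

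$$C^{-1}t_{\rm mix}^{\rm block}(\varepsilon)\le t_{\rm mix}^{\rm site}(\varepsilon)\le C\,t_{\rm mix}^{\rm block}(\varepsilon),\qquad0<\varepsilon\le1/(4n).$$

There is no smallness assumption on $K$. Theorem 1.2 therefore applies at every fixed temperature to Curie–Weiss, Kac, summable long-range and bounded-degree models.

The comparison question appears in [8, Section 23.1]. Its analogue for spectral gaps is classical [9], but comparable Dirichlet forms do not force comparable mixing times for general chains [4]. The closest result for monotone systems is due to Peres and Winkler [10], and was announced in [2]. They transfer optimal mixing from blocks to single sites when the block dynamics contracts a Hamming metric and its blocks split into boundedly many classes of mutually nonadjacent blocks. Without contraction, one usually simulates every block update to high accuracy, as in [3], and loses a logarithm. The degree-free entropy factorization of [12] treats arbitrary blocks, but assumes spectral independence and so concerns rapidly mixing systems.

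The manuscript [11] avoids the logarithm for the hard-core model on trees of unbounded degree. It replaces block updates by single-site evolution for a fixed time, and runs commuting blocks in parallel. The two theorems above test how far such a transfer can go when degrees are unbounded.

Both theorems rest on one observation. Suppose the field at one end of an edge changes. An update of the whole edge passes the change to the other end at first order in time, whereas single-site updates pass it at second order. Theorem 1.1 builds a relay sensitive enough to detect this difference. Theorem 1.2 shows that, under (1.1), information mostly moves too slowly for the difference to matter.

The proof of Theorem 1.2 has three steps. We first describe the evolution of gradients by nonnegative matrices. We then use an entropy to bound the rate at which a gradient moves. Finally, we replace a block update by a short stretch of single-site evolution, and charge the error to that rate.

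## 2. MONOTONICITY AND THE EXTREMAL STATES

Give each block a rate-one Poisson clock. At a ring, draw the spins of the block in a fixed order, each conditionally on the exterior and on the spins already drawn. A spin becomes plus if an independent uniform variable is below its conditional probability of plus. By the FKG inequality, this couples all initial states monotonically. The single-site chain is coupled in the same way.

Write $\langle f,g\rangle=\mu(fg)$ and $\mathcal E_S(f,g)=\langle f,(I-P_S)g\rangle$.

**Lemma 2.1.** *For either chain, $d_\pm(t)$ is the maximum of $p_tg(+)-p_tg(-)$ over increasing $g$ with values in $[0,1]$. Moreover,*

$$d_\pm(s+t)\le d_\pm(s)d_\pm(t),\qquad \tfrac12d_\pm(t)\le d(t)\le n\,d_\pm(t).\tag{2.1}$$

*Proof.* By reversibility, $p_t(+,\cdot)$ has an increasing density and $p_t(-,\cdot)$ has a decreasing one. Their distance is therefore attained on an increasing event, which proves the first assertion. Thus $d_\pm(t)$ is the largest factor by which $p_t$ multiplies the oscillation of an increasing function, and submultiplicativity follows.

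The lower bound on $d$ is the triangle inequality. For the upper bound, the extremal copies disagree at a given site with probability at most $d_\pm(t)$, and all other copies lie between them. $\square$

The next lemma is a continuous-time form of the comparison inequality of Fill and Kahn [5], which extends censoring [10].

**Lemma 2.2.** *Let $\mathcal A_1,\mathcal A_2$ be nonnegative combinations of the operators $P_S-I$. If $\langle f,\mathcal A_1g\rangle\le\langle f,\mathcal A_2g\rangle$ for all increasing $f,g$, then $\langle f,e^{t\mathcal A_1}g\rangle\le\langle f,e^{t\mathcal A_2}g\rangle$ for all such $f,g$.*

*Proof.* Both semigroups are self-adjoint and preserve increasing functions. Hence $s\mapsto\langle e^{s\mathcal A_1}f,e^{(t-s)\mathcal A_2}g\rangle$ has nonpositive derivative. $\square$

For increasing $f,g$ and $v\in S$, the FKG inequality gives

$$\mathcal E_S(f,g)=\mathcal E_{\{v\}}(f,g)+\mathcal E_S(P_{\{v\}}f,P_{\{v\}}g)\ge\mathcal E_{\{v\}}(f,g)\ge0.\tag{2.2}$$

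*Remark 2.3.* The reverse inequality fails, whatever the constant. For two independent spins, let $f$ indicate that both are plus and let $g$ indicate that at least one is plus. Both single-site forms vanish on $(f,g)$, but $\operatorname{Cov}(f,g)>0$. As in [11], an estimate over a positive length of time is needed.

## 3. A RELAY THAT DETECTS THE UPDATE RULE

By symmetry assume $h\ge0$. Constants in this section depend on $\beta$ and $h$. Set

$$j=\lceil h/\beta\rceil,\qquad h_0=h-j\beta\le0,\qquad a_\pm=\tanh(h_0\pm\beta).$$

Then $a_-<0$ and $a_-<a_+$. For a large integer $N$, put

$$\Lambda=\lceil\sqrt N\log N\rceil,\qquad m=\lceil N/\Lambda\rceil.$$

The graph has input layers $I_1,\dots,I_{m+1}$, output layers $O_1,\dots,O_m$, and a set of hubs, each of size $N$. Its edges are as follows.

- For $k\le m$, join $I_k$ to $O_k$ by a perfect matching, and join $O_k$ completely to $I_{k+1}$.
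- Join each output to $N-j$ hubs.
- Join each vertex of $I_1$ to all hubs, and each other input to $\lfloor N|a_-|\rfloor-\Lambda$ hubs.

If $h=0$, fix the hubs to plus. If $h>0$, we attach stars that pull them to plus. Summing out a leaf adds the field $h'=\frac12\log\frac{\cosh(h+\beta)}{\cosh(h-\beta)}>0$ at its neighbor. Choose an integer $p\geq 0$ such that $4a:=\tanh(h-\beta+ph')>0$. Join each hub to the centers of $q=\lceil3mN/a\rceil$ private stars with $p$ leaves each.

The blocks are the matching edges and the remaining single vertices. The graph has $N\le n=O(N^{5/2})$ vertices.

Let $M_k$ be the sum of the spins in $O_k$. The *outer field* at a vertex is its local field with the contribution of its matching partner, if any, omitted. When all hubs are plus, it equals

$$\begin{aligned}&h_0+2\beta\,\#\{\text{plus spins in }I_{k+1}\}&&\text{on }O_k,\\&\beta(M_k-Na_--\Lambda)+O(1)&&\text{on }I_{k+1},\end{aligned}\tag{3.1}$$

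and it is at least $\beta N$ on $I_1$.

Call an event *likely* if it has probability $1-O(N^{-5})$. We only consider times in $[0,N]$, during which the expected number of rings is $O(N^{7/2})$. We use three facts.

1. It is likely that no uniform variable falls within $N^{-10}$ of $0$ or $1$. Then every updated vertex whose outer field has absolute value at least $\beta\Lambda/3$ takes the sign of that field.
2. By Hoeffding's inequality, a sum of $N$ independent signs deviates from its mean by $\Lambda/4$ with probability at most $2e^{-(\log N)^2/32}$. It is therefore likely that no such deviation occurs at any ring, provided the sum examined at a ring is independent of the ringing clock.
3. It is likely that every clock rings in a prescribed interval of length $10\log N$.

**Proposition 3.1 (Block updates are fast).** *For some constant $C$, it is likely that all copies of the block dynamics agree at time $C\log N$ and have every input equal to plus.*

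*Proof.* We follow the copy started from all minus.

Suppose first that $h>0$. Each star dominates a copy that evolves with its hub frozen at minus. These copies are independent, and their centers have stationary mean $4a$. After a constant time $t_1$, their mean is at least $3a$. By Hoeffding's inequality, it is likely that at every ring of a hub after $t_1$, its $q$ centers have sum at least $2aq$. A hub has at most $3mN$ other neighbors, so its field is then at least $\beta aq\ge\beta N$. Hence all hubs are plus from time $t_0=t_1+10\log N$ on. For $h=0$ take $t_0=0$.

Put

$$r=\frac{8\Lambda}{(a_+-a_-)N},\qquad r_k=t_0+\log N+(k-1)r.$$

Define auxiliary outputs in $O_k$, starting from minus at time $t_0$ and using the true clocks and uniform variables. They are updated in the field $h_0-\beta$ before time $r_k$, and in the field $h_0+\beta$ afterwards. They are independent. At every time after $r_{k+1}$, their sum has mean at least

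$$N\big[a_-+(a_+-a_-)(1-e^{-r})-1/N\big]\ge Na_-+4\Lambda-1.$$

It is therefore likely that, for every $k$, this sum is at least $Na_-+2\Lambda$ at every update in $I_{k+1}$ after time $r_{k+1}$.

On these events, every update in $I_k$ after time $r_k$ produces plus. This is clear for $k=1$. If it holds for $k$, the first line of (3.1) shows that the outputs in $O_k$ dominate the auxiliary ones. The second line then gives an outer field of at least $\beta\Lambda-O(1)$ at the relevant updates in $I_{k+1}$, which completes the induction.

Since $mr=O(1)$, we have $r_{m+1}=O(\log N)$. After a further time $10\log N$, all inputs are plus. After another such interval, all outputs are plus by (3.1). These spins and the hubs are then plus in every copy, by monotonicity.

Finally, a star whose hub is frozen at plus coalesces with probability bounded below in each unit of time. It is thus likely that all stars coalesce by time $t_0+O(\log N)$. $\square$

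**Proposition 3.2 (Single-site updates are slow).** *Put $s=\frac12\sqrt{\Lambda/N}$. For single-site dynamics started from all minus, it is likely that $I_{k+1}$ stays all minus until time $ks$, for every $k\le m$.*

*Proof.* By monotonicity we may fix the hubs to plus. Define an auxiliary process on $I_k\cup O_k$, started from all minus and using the true clocks and uniform variables. An input turns plus permanently at its first ring after time $(k-1)s$. An output is updated in the field $h_0+\beta x$, where $x$ is the auxiliary spin of its partner.

The $N$ auxiliary pairs are independent. Before time $ks$, an output can see a plus partner only if the partner and then the output ring during $[(k-1)s,ks]$. This has probability at most $s^2/2$. Up to time $ks$, the sum of the auxiliary outputs therefore has mean at most

$$N(a_-+s^2)=Na_-+\Lambda/4.$$

It is likely that, for every $k$, this sum is at most $Na_-+\Lambda/2$ at every ring in $I_{k+1}$ up to time $ks$.

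Suppose that the conclusion fails on these events. Consider the first failure, at which a vertex of some $I_{k+1}$ turns plus at a time $t\le ks$. Before $t$, the layer $I_{k+1}$ is all minus and the inputs in $I_k$ lie below the auxiliary inputs. By (3.1), the outputs in $O_k$ lie below the auxiliary outputs. The outer field at the updated vertex is then at most $-\beta\Lambda/2+O(1)$, so the update produces minus. This is a contradiction. $\square$

*Proof of Theorem 1.1.* By Proposition 3.1, the block dynamics coalesces in time $O(\log n)$ with probability at least $1-1/n$. Independent repetitions give the upper bound for every $\varepsilon$.

Applied to a stationary copy, the same proposition shows that $I_{m+1}$ is all plus with $\mu$-probability $1-o(1)$. The single-site chain started from all plus dominates $\mu$. Proposition 3.2 therefore gives $d^{\rm site}_\pm(ms)=1-o(1)$. For large $N$,

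$$ms\ge\tfrac12\sqrt{N/\Lambda}=N^{1/4-o(1)}\ge n^{1/11}.$$

The inequality $t_{\rm mix}(1/4)\ge t_\pm(1/2)$ follows from (2.1). $\square$

*Remark 3.3.* Both chains have spectral gap bounded below independently of $n$. For the block chain, let $\varepsilon\to0$ in its mixing bound. For the single-site chain, use the block comparison of [9] and the fact that two spins with coupling $\beta$ have gap at least $1-\tanh\beta$ in any fields.

## 4. POSITIVE KERNELS ON THE EDGES OF THE CUBE

From now on we assume the hypotheses of Theorem 1.2, with $K\ge1$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the constants $c,C$, depend only on $K$ and $b$. Write $J(S,S')=\sum_{u\in S,v\in S'}J_{uv}$.

An *edge of direction $u$* is a pair of configurations that differ only at $u$. The gradient $\nabla f$ assigns to it the value of $f$ at its upper end minus the value at its lower end. An *$S$-face* is the set of configurations with prescribed spins outside $S$.

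Give a walk in $V$ the weight $\prod\min(1,J_{ww'})$, the product being over its steps. Let $\gamma_S(u,v)$ be the largest weight of a walk in $S$ from $u$ to $v$. Thus

$$\gamma_S(u,u)=1,\qquad\gamma_S(u,w)\gamma_S(w,v)\le\gamma_S(u,v).$$

For $y\in[-1,1]^{V\setminus S}$, let $\nu_S^y$ be the Ising measure on $S$ with exterior values $y$. By (1.1), all its probabilities are $\asymp1$ when $|S|\le2b$. Changing $y$ to $y'$ changes their logarithms by at most $2\sum_uJ(u,S)|y_u-y'_u|$.

The following lemma is a discrete, local counterpart of the Helffer–Sjöstrand covariance representation [7].

**Lemma 4.1 (Local covariance kernel).** *For $|S|\le b$, there are symmetric nonnegative matrices $D_S^y$, indexed by the edges of $\{-1,1\}^S$, such that*

$$\operatorname{Cov}_{\nu_S^y}(f,g)=(\nabla f)^{\mathsf T}D_S^y\nabla g.$$

*For all edges $\xi,\xi'$ of directions $u,v$, they satisfy $D_S^y(\xi,\xi')\asymp\gamma_S(u,v)$. Moreover, entrywise,*

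$$D_S^{y'}\le\exp\Big(C\sum_uJ(u,S)|y_u-y'_u|\Big)D_S^y.\tag{4.1}$$

*Proof.* We use induction on $|S|$, starting from the empty set.

Suppose the matrices for $S$ have been constructed, and let $u\notin S$. Fix the values outside $S\cup\{u\}$, and let $\nu_\tau$ be the measure on $S$ when the value at $u$ is $\tau\in[-1,1]$. For a function $g$ on $\{-1,1\}^{S\cup\{u\}}$, let $g_\tau$ be its linear interpolation in $\sigma_u$. Differentiating $\nu_\tau(g_\tau)$ gives

$$\nu_1(g_1)-\nu_{-1}(g_{-1})=\int_{-1}^1\Big[\tfrac12\nu_\tau(g_1-g_{-1})+\operatorname{Cov}_{\nu_\tau}\Big(\sum_{w\in S}J_{uw}\sigma_w,\ g_\tau\Big)\Big]d\tau.\tag{4.2}$$

Inserting the covariance kernel writes the right side as $k_{u,S}\cdot\nabla g$, for a nonnegative vector $k_{u,S}$. Its entries on edges of direction $u$ are $\frac12\int\nu_\tau(z)\,d\tau$. They are $\asymp1$ and sum to one. On every edge of direction $v\in S$, its entry is

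$$\asymp\sum_{w\in S}J_{uw}\gamma_S(w,v)\asymp\gamma_{S\cup\{u\}}(u,v).$$

Now suppose the lemma holds for the proper subsets of $S$. For $i\in S$, put $k=k_{i,S\setminus\{i\}}$ and $\nu=\nu_S^y$. Conditioning on $\sigma_i$ gives

$$\operatorname{Cov}_\nu(f,g)=\nu(\sigma_i=1)\nu(\sigma_i=-1)(k\cdot\nabla f)(k\cdot\nabla g)+\nu\big[\operatorname{Cov}_\nu(f,g\mid\sigma_i)\big].$$

Use the induction hypothesis in the last term, and average over $i$. This defines $D_S^y$.

The upper bound on its entries follows from $\gamma_S(i,u)\gamma_S(i,v)\le\gamma_S(u,v)$ and $\gamma_{S\setminus\{i\}}\le\gamma_S$. The first term with $i=u$ gives the lower bound. Finally, every entry is formed from probabilities of the measures $\nu$ by boundedly many sums, products and integrals, with nonnegative coefficients independent of $y$. This proves (4.1). $\square$

We now define matrices indexed by all edges of $\{-1,1\}^V$. On the edges of an $S$-face $F$ with exterior $y$, let $D_S$ equal $\mu(F)D_S^y$. Its other entries are zero.

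For an edge $e$ of direction $u\notin S$, let the row $W_S(e,\cdot)$ be the vector $k_{u,S}$, placed on the $(S\cup\{u\})$-face containing $e$. For $u\in S$, let this row be zero. Lemma 4.1 and (4.2) give

$$\mathcal E_S(f,g)=(\nabla f)^{\mathsf T}D_S\nabla g,\qquad\nabla P_Sg=W_S\nabla g.\tag{4.3}$$

Split $W_S=R_S+T_S$, where $R_S$ contains the entries between edges of the same direction. In a row of direction $u\notin S$, the entries of $R_S$ sum to one and those of $T_S$ sum to $O(J(u,S))$. Thus $R_S$ resamples the surroundings of an edge, while $T_S$ changes its direction.

## 5. THE ASYMMETRY OF THE GRADIENT EVOLUTION

Fix $0<\theta\le1$. Let $S$ range over the single sites, with weight $w_S=1$, and over the blocks, with weight $w_S=\theta$. A site that is also a block is listed in both roles. Put

$$\mathcal A=L+\theta\mathcal L,\qquad D=\sum_Sw_SD_S,\qquad A=\sum_Sw_S(W_S-I).$$

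Then

$$\nabla\mathcal Ag=A\nabla g,\qquad-\langle f,\mathcal Ag\rangle=(\nabla f)^{\mathsf T}D\nabla g.$$

The matrix $A$ has nonnegative off-diagonal entries, so $e^{tA}$ is nonnegative.

Set $\kappa(S,S')=1$ if the two sets meet, and $\kappa(S,S')=\min(1,J(S,S'))$ otherwise. Define the *activity* of two nonnegative vectors $\alpha,\omega$ by

$$\mathcal N(\alpha,\omega)=\sum_Sw_S\,\alpha^{\mathsf T}D_SN_S\,\omega,\qquad N_S=\sum_{S'}w_{S'}\big(\kappa(S,S')R_{S'}+T_{S'}\big).$$

Every site lies in at most $b+1$ of the listed sets. Hence (1.1) gives

$$A\mathbf 1\le C\mathbf 1,\qquad N_S\mathbf 1\le C\mathbf 1.\tag{5.1}$$

Reversibility says that $DA$ is symmetric when tested on two gradients. We will need to test it on the entrywise product $\omega\log\omega$, which is usually not a gradient. On a bounded face, however, it is close to one.

**Lemma 5.1.** *Let $g$ be strictly increasing on $\{-1,1\}^U$, where $|U|\le2b$. Put $\omega=\nabla g$, and let $m_v$ be the maximum of $\omega$ over edges of direction $v$. There is a function $\tilde g$ such that*

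$$|\omega\log\omega-\nabla\tilde g|\lesssim m_v$$

*on every edge of direction $v$.*

*Proof.* Expand $g=\sum_I\hat g(I)\sigma^I$, where $\sigma^I=\prod_{v\in I}\sigma_v$. For $I\ne\emptyset$, put $m_I=\min_{v\in I}m_v$. For each $v\in I$, the number $2\hat g(I)$ is a Fourier coefficient of the gradient in direction $v$. Thus $2|\hat g(I)|\le m_I$. Define

$$\tilde g=\sum_{I\ne\emptyset}\hat g(I)(\log m_I)\sigma^I.$$

On an edge of direction $v$,

$$|\omega\log m_v-\nabla\tilde g|\le\sum_{I\ni v}m_I\log\frac{m_v}{m_I}\le2^{|U|}m_v.$$

Also $|\omega\log(\omega/m_v)|\le m_v$, because $0<\omega\le m_v$. $\square$

**Proposition 5.2 (Asymmetry is bounded by activity).** *Let $\alpha=\nabla f$ and $\omega=\nabla g$, with $f$ increasing and $g$ strictly increasing. Then*

$$\big|\alpha^{\mathsf T}(A^{\mathsf T}D-DA)(\omega\log\omega)\big|\lesssim\mathcal N(\alpha,\omega).$$

*Proof.* For listed sets $S,S'$, write $U=S\cup S'$, $\kappa=\kappa(S,S')$ and

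$$X=D_SW_{S'}+D_{S'}W_S,\qquad\widehat X=D_S(\kappa R_{S'}+T_{S'})+D_{S'}(\kappa R_S+T_S).$$

Summing over ordered pairs gives

$$A^{\mathsf T}D-DA=\tfrac12\sum w_Sw_{S'}(X^{\mathsf T}-X),\qquad\mathcal N(\alpha,\omega)=\tfrac12\sum w_Sw_{S'}\,\alpha^{\mathsf T}\widehat X\omega.$$

We treat one pair. The matrix $X$ only joins edges of a common $U$-face. By (4.3), its bilinear form on gradients is that of the self-adjoint operator $(I-P_S)P_{S'}+(I-P_{S'})P_S$. Therefore

$$\alpha^{\mathsf T}(X^{\mathsf T}-X)\nabla\tilde g=0\qquad\text{for every }\tilde g.\tag{5.2}$$

*The size of the entries.* Let $e,e'$ be any edges of a $U$-face $F$, of directions $u,v$. Let $\Gamma_{S,S'}(u,v)$ be the largest weight of a walk from $u$ to $v$ that stays in $S$ until some visit to $S\setminus S'$, and whose later vertices, if any, lie in $S'$. Set it to zero if there is no such walk. We claim that

$$(D_SW_{S'})(e,e')\asymp\mu(F)\,\Gamma_{S,S'}(u,v).\tag{5.3}$$

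Indeed, an intermediate edge in this matrix product has a direction $w\in S\setminus S'$, and contributes only if $u\in S$ and $v\in S'\cup\{w\}$. It must agree with $e$ outside $S$, and with $e'$ on $S\setminus(S'\cup\{w\})$. There is at least one such edge and there are boundedly many. Each contributes $\asymp\mu(F)\gamma_S(u,w)\gamma_{S'\cup\{w\}}(w,v)$. Summing over $w$ proves (5.3).

The function $\Gamma=\max(\Gamma_{S,S'},\Gamma_{S',S})$ is symmetric. To see this, reverse a walk admissible for $\Gamma_{S,S'}$. If the reversed walk visits $S'\setminus S$, cutting at its last such visit makes it admissible for $\Gamma_{S',S}$. Otherwise it lies in $S$, and cutting at its last visit to $S\setminus S'$ makes it admissible for $\Gamma_{S,S'}$. Consequently

$$X(e,e')\asymp X(e',e)\asymp\mu(F)\Gamma(u,v).\tag{5.4}$$

*The gain for weakly coupled sets.* We have $\widehat X(e,e')=X(e,e')$ unless $S,S'$ are disjoint and $u,v$ lie in the same set. In that case $\widehat X(e,e')=\kappa X(e,e')$.

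Suppose, say, that $u,v\in S$. Write $e=(\xi,z)$ and $e'=(\xi',z')$, where $\xi,\xi'$ are edges of $\{-1,1\}^S$ and $z,z'$ are configurations on $S'$. Only $D_SR_{S'}$ contributes, so

$$X(e,e')=\mu\big(F\cap\{\sigma_{S'}=z\}\big)\,D_S^z(\xi,\xi')\,R_{S'}\big((\xi',z),(\xi',z')\big).$$

Let $\nu^0$ be the measure on $S'$ with the values on $S$ set to zero, and let $D^0_S$ be the kernel with the values on $S'$ set to zero. By (4.1) and the corresponding bound for probabilities,

$$X(e,e')=\mu(F)\,\nu^0(z)\,\nu^0(z')\,D_S^0(\xi,\xi')\,e^{O(J(S,S'))}.$$

This is symmetric apart from the last factor, and $J(S,S')\le bK$. Thus $|X(e',e)-X(e,e')|\lesssim\kappa X(e,e')$. Together with (5.4), this proves $|X^{\mathsf T}-X|\lesssim\widehat X$ in all cases.

*Conclusion.* Define $\tilde g$ separately on each $U$-face by Lemma 5.1, and let $m(e')$ be the maximum of $\omega$ over the edges of that face parallel to $e'$. By (5.2),

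$$\big|\alpha^{\mathsf T}(X^{\mathsf T}-X)(\omega\log\omega)\big|\lesssim\sum_{e,e'}\alpha(e)\widehat X(e,e')\,m(e').$$

By (5.4), the entry $\widehat X(e,e')$ changes by a bounded factor when $e'$ is replaced by a parallel edge of the same face. Replacing it by a maximizing edge bounds the last sum by $C\alpha^{\mathsf T}\widehat X\omega$. $\square$

## 6. AN ENTROPY BOUND ON THE ACTIVITY

Let $f$ be an increasing probability density relative to $\mu$, and let $g$ be strictly increasing with values in $[0,1]$. Fix $t\ge0$. For $0\le s\le t$, put

$$\alpha_s=\nabla e^{s\mathcal A}f\ge0,\qquad\omega_s=\nabla e^{(t-s)\mathcal A}g>0,\qquad\mathcal N_s=\mathcal N(\alpha_s,\omega_s).$$

Then $\partial_s\alpha_s=A\alpha_s$ and $\partial_s\omega_s=-A\omega_s$. The quantity

$$Z=\alpha_s^{\mathsf T}D\omega_s=-\langle f,\mathcal Ae^{t\mathcal A}g\rangle$$

does not depend on $s$.

**Proposition 6.1.** *For every $\ell\ge1$,*

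$$\int_0^t\mathcal N_s\,ds\lesssim(t+\ell)Z+ne^{-\ell}.$$

*Proof.* Let $\Psi(x,y)=x\log(x/y)-x+y\ge0$, and define

$$\Phi(s)=\alpha_s^{\mathsf T}D(\omega_s\log\omega_s),$$

$$\mathcal I_s=\sum_{e,e'}(D\alpha_s)(e)\sum_{S'}w_{S'}W_{S'}(e,e')\,\Psi\big(\omega_s(e'),\omega_s(e)\big).$$

For every positive vector $\omega$, expanding $A$ gives

$$\big[A(\omega\log\omega)-(1+\log\omega)A\omega\big](e)=\sum_{S',e'}w_{S'}W_{S'}(e,e')\Psi\big(\omega(e'),\omega(e)\big)-\omega(e)(A\mathbf 1)(e).$$

It follows that

$$\Phi'(s)=\alpha_s^{\mathsf T}(A^{\mathsf T}D-DA)(\omega_s\log\omega_s)+\mathcal I_s-\sum_e(D\alpha_s)(e)\,\omega_s(e)\,(A\mathbf 1)(e).$$

By Proposition 5.2 and (5.1), there is a constant $C_0$ such that

$$\Phi'(s)\ge\mathcal I_s-C_0\mathcal N_s-C_0Z.$$

Apply Young's inequality $\lambda x\le\Psi(x,y)+(e^\lambda-1)y$ to each term of $\mathcal N_s$. Since $\kappa\le1$ and the row sums of $N_S$ are bounded, we get

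$$\lambda\mathcal N_s\le\mathcal I_s+Ce^\lambda Z.$$

The choice $\lambda=C_0+1$ yields $\mathcal N_s\le\Phi'(s)+CZ$.

It remains to bound the endpoints. We have $\Phi(t)\le0$ because $0<\nabla g\le1$. The inequality $-x\log x\le\ell x+e^{-\ell}$ gives

$$-\Phi(0)\le\ell Z+e^{-\ell}(\nabla f)^{\mathsf T}D\mathbf 1.$$

Let $M$ count the plus spins, so that $\nabla M=\mathbf 1$. Then $(\nabla f)^{\mathsf T}D\mathbf 1=-\langle f,\mathcal AM\rangle\lesssim n$, because $f$ is a probability density. Integrating in $s$ completes the proof. $\square$

## 7. TRADING BLOCK UPDATES FOR TIME

Keep the notation of Section 6, and put

$$Y_s=\sum_{B\in\mathcal B}\alpha_s^{\mathsf T}D_B\omega_s.$$

Trivially $Y_s\le Z/\theta$. This bound just fails to be integrable at $\theta=0$, and the next lemma improves it.

**Lemma 7.1 (Finite-time replacement of a block).** *For $0<\delta\le1$ and $0\le s\le t-\delta$,*

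$$Y_s\lesssim\delta^{1-b}Z+\frac1\theta\int_s^{s+\delta}\mathcal N_r\,dr.$$

*Proof.* Fix a block $B$. Let $\rho$ be the Ising measure on $V\setminus B$ obtained by deleting $B$, and let $P^0_{S'}$ be its heat-bath kernels. Define

$$H=\sum_{S'\cap B=\emptyset}w_{S'}\big(e^{-2J(B,S')}P^0_{S'}-I\big),\qquad Q_r=e^{rH}.$$

The operators $Q_r$ preserve nonnegative functions and are self-adjoint in $L^2(\rho)$.

For an edge $\xi$ of $\{-1,1\}^B$, write $\alpha^\xi(y)=\alpha(\xi,y)$, a function of the exterior configuration. Let $\gamma(\xi,\xi')$ be the value of $\gamma_B$ at the two directions. The $B$-face with exterior $y$ has $\mu$-measure $\asymp\rho(y)$. Hence, for all nonnegative vectors,

$$\alpha^{\mathsf T}D_B\omega\asymp\sum_{\xi,\xi'}\gamma(\xi,\xi')\langle\alpha^\xi,\omega^{\xi'}\rangle_\rho.\tag{7.1}$$

If $S'$ is disjoint from $B$, then $R_{S'}$ acts on each function $\omega^\xi$ by a kernel lying between $e^{-2J(B,S')}P^0_{S'}$ and $e^{2J(B,S')}P^0_{S'}$. Its excess over the lower bound is at most $4\kappa(B,S')R_{S'}$. Therefore

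$$(A\omega)^\xi\le H\omega^\xi+4(N_B\omega)^\xi.$$

Differentiating $Q_r\omega^\xi_{s+r}$ in $r$ now gives

$$\omega_s^\xi\le Q_\delta\,\omega^\xi_{s+\delta}+4\int_0^\delta Q_r(N_B\omega_{s+r})^\xi\,dr.\tag{7.2}$$

For $\alpha$ we need a lower bound that retains the single-site updates in $B$. Define a matrix $a$ on the edges of $\{-1,1\}^B$ as follows. For distinct edges of a common square, its entry is $1$ if they are parallel, and $\min(1,J_{uv})$ if their directions are $u\ne v$. Its other entries are zero. Only boundedly many listed sets meet $B$, so

$$(A\alpha)^\xi\ge(H-C)\alpha^\xi+c\sum_\eta a(\xi,\eta)\alpha^\eta.$$

The matrix $a$ does not depend on $y$ and commutes with $H$. Thus

$$\alpha^{\xi'}_{s+r}\ge e^{-Cr}\sum_\xi e^{cra}(\xi',\xi)\,Q_r\alpha^\xi_s.$$

There is a path from $\xi'$ to $\xi$ with at most $b-1$ steps and $a$-weight $\gamma(\xi,\xi')$. First move the direction along a best simple path in $B$, leaving each vacated site with its spin in $\xi$. Then correct the remaining spins one at a time. Hence $e^{c\delta a}(\xi',\xi)\gtrsim\delta^{b-1}\gamma(\xi,\xi')$. We conclude that

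$$Q_r\alpha_s^\xi\lesssim\alpha_{s+r}^\xi\quad(r\le\delta),\qquad\gamma(\xi,\xi')\,Q_\delta\alpha_s^\xi\lesssim\delta^{1-b}\alpha^{\xi'}_{s+\delta}.\tag{7.3}$$

Insert (7.2) into (7.1), move each $Q$ to the other side of the inner product, and apply (7.3). This gives

$$\alpha_s^{\mathsf T}D_B\omega_s\lesssim\delta^{1-b}\sum_{v\in B}\alpha_{s+\delta}^{\mathsf T}D_{\{v\}}\omega_{s+\delta}+\int_s^{s+\delta}\alpha_r^{\mathsf T}D_BN_B\,\omega_r\,dr.$$

Sum over $B$, recalling that blocks have weight $\theta$ in $\mathcal N_r$. $\square$

The last step converts a comparison of partial derivatives into a comparison along a curve, as in the enhancement argument of Aizenman and Grimmett [1].

**Proposition 7.2.** *There is $C_1\ge1$ such that, for every increasing probability density $f$, every increasing $g$ with values in $[0,1]$, and all $t\ge0$ and $\ell\ge1$,*

$$\langle f,e^{C_1(t+\ell)L}g\rangle\le\langle f,e^{t\mathcal L}g\rangle+C_1ne^{-\ell}.$$

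*Proof.* By continuity we may assume that $g$ is strictly increasing. Let $G(\theta,t)=\langle f,e^{t(L+\theta\mathcal L)}g\rangle$. Then

$$-\partial_tG=Z,\qquad-\partial_\theta G=\int_0^tY_s\,ds.$$

Use Lemma 7.1 for $s\le t-\delta$, and the bound $Y_s\le Z/\theta$ for the remaining $s$. Proposition 6.1 gives

$$-\partial_\theta G\lesssim\delta^{1-b}tZ+\frac\delta\theta\big[(t+\ell)Z+ne^{-\ell}\big].$$

With $\delta=\theta^{1/b}$, this becomes

$$-\partial_\theta G\le C\theta^{1/b-1}\big[(t+\ell)(-\partial_tG)+ne^{-\ell}\big].\tag{7.4}$$

Using the constant of (7.4), define

$$\tau(\theta)=(t+\ell)\exp\big(Cb(1-\theta^{1/b})\big)-\ell.$$

Then $\tau(1)=t$ and $\tau'=-C\theta^{1/b-1}(\tau+\ell)$. Hence

$$\frac d{d\theta}G(\theta,\tau(\theta))\ge-C\theta^{1/b-1}ne^{-\ell}.$$

Integration over $(0,1]$ yields

$$G(0,\tau(0))\le G(1,t)+Cb\,ne^{-\ell}.$$

By Lemma 2.2 and (2.2), we have $G(1,t)\le\langle f,e^{t\mathcal L}g\rangle$, and $G(0,\cdot)$ is nonincreasing. Take $C_1=e^{Cb}$. $\square$

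## 8. FROM INCREASING OBSERVABLES TO MIXING TIMES

The additive term in Proposition 7.2 is absorbed by a lower bound of the type proved by Hayes and Sinclair [6].

**Lemma 8.1.** *For $0<\varepsilon\le1/2$, we have $t^{\rm block}_\pm(\varepsilon)\gtrsim\log((n+1)/\varepsilon)$.*

*Proof.* Again let $M$ count the plus spins. The matrix $\sum_B(W_B-I)$ has nonnegative off-diagonal entries and row sums in $[-b,C]$. Therefore

$$e^{-bt}\le\nabla e^{t\mathcal L}M\le e^{Ct}$$

on every edge. The means of $M$ from the two extremal states differ by at least $ne^{-bt}$. In particular $d_\pm(t)\ge e^{-bt}$, so $t_\pm(\varepsilon)\ge b^{-1}\log(1/\varepsilon)$.

From any initial state, the variance of $M$ at time $t$ is

$$\int_0^te^{s\mathcal L}\big[\mathcal L(\varphi_s^2)-2\varphi_s\mathcal L\varphi_s\big]ds,\qquad\varphi_s=e^{(t-s)\mathcal L}M.$$

The bracket is the sum over blocks of the mean squared jump of $\varphi_s$. There are at most $bn$ blocks, so the variance is at most $b^3nte^{2Ct}$. Chebyshev's inequality at the midpoint of the two means gives

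$$1-d_\pm(t)\le8b^3te^{2(C+b)t}/n.$$

At $t=t_\pm(1/2)$, this implies $n\le e^{C't}-1$ for a constant $C'$. Combine the two lower bounds. $\square$

*Proof of Theorem 1.2.* By (2.2), Lemma 2.2 applies with $\mathcal A_1=b\mathcal L$ and $\mathcal A_2=L$. Take $f$ to be the density of the all-plus state. Flipping every spin and every field gives the corresponding inequality from all minus. By Lemma 2.1,

$$d_\pm^{\rm block}(bt)\le d_\pm^{\rm site}(t).$$

The same use of Proposition 7.2 gives

$$d^{\rm site}_\pm\big(C_1(t+\ell)\big)\le d_\pm^{\rm block}(t)+2C_1ne^{-\ell}.$$

Choose $t=2t^{\rm block}_\pm(\varepsilon)$ and $\ell=\log(4C_1n/\varepsilon)$. By (2.1), the right side is at most $\varepsilon^2+\varepsilon/2\le\varepsilon$. By Lemma 8.1, $\ell\lesssim t^{\rm block}_\pm(\varepsilon)$. This proves the first pair of inequalities.

If $\varepsilon\le1/(4n)$, then $(2\varepsilon)^2\le\varepsilon/n$. For either chain, (2.1) therefore gives

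$$t_\pm(2\varepsilon)\le t_{\rm mix}(\varepsilon)\le t_\pm(\varepsilon/n)\le2t_\pm(2\varepsilon).$$

The second pair follows from the first. $\square$

## 9. WHAT SEPARATES THE TWO REGIMES

In the relay, a shift of order $\Lambda/N$ in the average spin of one layer switches the next layer. Pair updates produce this shift in time of order $\Lambda/N$, and single-site updates need its square root. Such a small shift is decisive only because the total coupling at an input is large.

Under (1.1), Proposition 6.1 limits the average activity to a constant multiple of $Z$, once $t$ is at least of order $\ell$ and up to the error $ne^{-\ell}$. A block update can then be spread over a window of length $\delta$ at cost $\delta^{1-b}$, with an error of order $\delta/\theta$. Balancing these terms gives the integrable factor $\theta^{1/b-1}$. The number of neighbors never enters, and no updates are reordered.

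Two cases remain open. Theorem 1.1 uses a nonzero field or a boundary condition, so it does not decide the zero-field model with free boundary and unbounded total coupling. Also, for the worst initial state at accuracy $1/4$, Theorem 1.2 and submultiplicativity compare the two mixing times only within a factor $O(\log(n+1))$.
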